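# Semilocal Convergence of the Newton–Kurchatov Method for Non-Lipschitz Operators under Zygmund-Type Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove a semilocal convergence theorem for the Newton–Kurchatov method in Banach spaces in which the nondifferentiable part of the operator need not be locally Lipschitz. It assumes one-sided center conditions, a singular majorant for the linearization error, and the convergence of a scalar series. It contains the theorem of Argyros, Shakhno and Yarmola, and its criterion is weaker even under their conditions. In finite dimension, for suitable divided differences, a singular majorant exists exactly for operators of Zygmund type. On the real line, when the Zygmund constant and the oscillation of the derivative of the smooth part are small, the center conditions can be dropped for most nearby right-hand sides. If the function is nowhere differentiable, the convergence is then R-superlinear.

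**Keywords:** Newton–Kurchatov method; semilocal convergence; ω-type conditions; Zygmund class; divided differences; logarithmic norm

## 1. Introduction

Many nonlinear equations contain a term that cannot be differentiated. One may omit this term from the linearization [1,2] or work with divided differences [3,4]. The Newton–Kurchatov method uses the derivative of the smooth part and a symmetric divided difference of the rest. Its semilocal convergence under ω-type conditions was established in [5] and refined in [6]. Related methods have been studied by majorizing sequences [7] and, more recently, in [8,9]. All such results known to us assume or imply that the nonsmooth term is locally Lipschitz. We remove this restriction.

The equation to be solved is

$$H(x)\equiv F(x)+G(x)=0. \tag{1}$$

The operators $F,G$ map an open convex subset $D$ of a real Banach space $X$ into a Banach space $Y$. We assume that $F$ is Fréchet differentiable and $G$ is continuous. For $x\ne y$, a divided difference is given, that is, a bounded linear operator with $G(x;y)(x-y)=G(x)-G(y)$. The method reads

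$$x_{n+1}=x_n-A_n^{-1}H(x_n),\qquad A_n=F'(x_n)+G(y_n;x_{n-1}),\qquad y_n=2x_n-x_{n-1}. \tag{2}$$

If an iterate solves (1), the sequence is continued as a constant. Throughout, $A_0$ is invertible, $\alpha=\|x_0-x_{-1}\|>0$, and $\eta>0$ satisfies $\|A_0^{-1}H(x_0)\|\le\eta$. Open and closed balls are written $B(x,R)$ and $\overline B(x,R)$. All functions $\omega$ are nonnegative and nondecreasing.

The conditions of [6] are

$$\|A_0^{-1}(F'(x_0)-F'(x))\|\le\omega_1^0(\|x-x_0\|), \tag{3}$$

$$\|A_0^{-1}(G(y_0;x_{-1})-G(x;y))\|\le\omega_2^0(\|x-y_0\|,\|y-x_{-1}\|) \tag{4}$$

on $D$, and

$$\|A_0^{-1}(F'(x)-F'(y))\|\le\omega_1(\|x-y\|), \tag{5}$$

$$\|A_0^{-1}(G(x;y)-G(u;v))\|\le\omega_2(\|x-u\|,\|y-v\|) \tag{6}$$

on a convex set $D_0\subseteq D$. Put $\bar\omega_1(t)=\int_0^1\omega_1(\theta t)\,d\theta$. Theorem 1 of [6] uses a constant $\Phi$ with $\bar\omega_1(\eta)\le\Phi\omega_1(\eta)$ and a number $R>\max\{\alpha,\eta\}$ such that

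$$M=\frac{\Phi\omega_1(\eta)+\max\{\omega_2(\eta+\alpha,\alpha),\omega_2(2\eta,\eta)\}}{1-\omega_1^0(R)-\omega_2^0(3R+\alpha,R+\alpha)}\in(0,1),\quad R=\frac{\eta}{1-M},\quad B(x_0,3R)\subseteq D_0. \tag{7}$$

It asserts that the iterates stay in $B(x_0,R)$ and tend to the only solution in $\overline B(x_0,R)$. Each of (4) and (6) forces $G$ to be locally Lipschitz where it holds.

We weaken (3) and (4) by using the logarithmic norm $\mu(T)=\lim_{t\downarrow0}(\|I+tT\|-1)/t$ of Dahlquist and Lozinskii [10]. It is subadditive and at most $\|T\|$. It satisfies $\varphi(Th)\le\mu(T)\|h\|$ for every unit functional $\varphi$ with $\varphi(h)=\|h\|$. The Neumann series for $(1+t)I-(I+tT)$, with $t\downarrow0$, shows that

$$\mu(T)<1\quad\Longrightarrow\quad I-T\text{ is invertible and }\|(I-T)^{-1}\|\le\frac1{1-\mu(T)}. \tag{8}$$

Our center conditions on $D$ are

$$\mu\big(A_0^{-1}(F'(x_0)-F'(x))\big)\le\omega_1^0(\|x-x_0\|), \tag{9}$$

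$$\mu\big(A_0^{-1}(G(y_0;x_{-1})-G(x;y))\big)\le\omega_2^0(\|x-y_0\|,\|y-x_{-1}\|). \tag{10}$$

Let $q(s,t)=\max\{s/t,t/s\}$. We keep (5) and replace (6) by

$$\|A_0^{-1}(G(x+h)-G(x)-G(x+d;x-d)h)\|\le\Big(\omega_2(s+t,s)+\omega_3(\max\{s,t\})\sqrt{q(s,t)}\Big)t \tag{11}$$

for $x\pm d,\ x+h\in D_0$, where $s=\|d\|>0$ and $t=\|h\|>0$. Condition (6) implies (11) with $\omega_3=0$. The new term is unbounded when the two lengths are far apart, and this admits the Zygmund class [11].

## 2. Semilocal Analysis

Define

$$\Omega(s,t)=\bar\omega_1(t)+\omega_2(s+t,s)+\omega_3(\max\{s,t\})\sqrt{q(s,t)},$$

$$w(t)=\omega_1^0(t)+\omega_2^0(t+\alpha,t+\alpha),\qquad \Lambda(t)=\int_0^t(1-w(u))\,du.$$

Starting from $s_{-1}=\alpha$, $s_0=\eta$, $r_0=0$, put

$$\begin{aligned}
\rho_{n+1}&=\Omega(s_{n-1},s_n)s_n\qquad(\rho_{n+1}=0\text{ if }s_n=0),\\
r_{n+1}&=\max\{t\in[0,r_n+s_n]:\ \Lambda(t)\le\eta+\rho_{n+1}\},\\
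m_{n+1}&=1-\omega_1^0(r_{n+1})-\omega_2^0(r_{n+1}+s_n+\alpha,\ r_n+\alpha),\\
s_{n+1}&=\rho_{n+1}/m_{n+1}.
\end{aligned} \tag{12}$$

**Theorem 1.** *Suppose that:*

- *(9) and (10) hold on $D$, and (5) and (11) hold on $D_0$;*
- *$m_n>0$ for all $n\ge1$, and $\sum s_n<\infty$;*
- *$\overline B(x_0,\bar R)\subseteq D_0$, where $\bar R=\max\{\alpha,\ \sup_{n\ge0}(\max\{r_n,r_{n+1}\}+s_n)\}$.*

*Then all steps of (2) can be carried out, the iterates tend to a solution $x^*$ of (1), and for $n\ge1$*

$$\|x_n-x_0\|\le r_n,\qquad\|A_0^{-1}H(x_n)\|\le\rho_n,\qquad\|x_n-x^*\|\le\sum_{k\ge n}s_k. \tag{13}$$

*The limit $r^*=\lim r_n$ exists. If $\int_0^1w((1-\theta)r^*+\theta R)\,d\theta<1$, there is no other solution in $D\cap\overline B(x_0,R)$.*

**Proof.** Here and in later proofs we multiply $F$ and $G$ by $A_0^{-1}$, so that $A_0=I$.

We first derive a lower bound of Hadamard type; for smooth maps such bounds go back to [12]. Let $x\ne y$ lie in $D$, let $h=y-x$, and let $\varphi$ be a unit functional with $\varphi(h)=\|h\|$. Put $a(\theta)=(1-\theta)\|x-x_0\|+\theta\|y-x_0\|$ and $z_j=x+jh/k$. Let $a_j$ be the maximum of $a$ on $[j/k,(j+1)/k]$. By the mean value theorem, (9) and (10), there is $\xi_j\in[z_j,z_{j+1}]$ with

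$$\varphi(H(z_{j+1})-H(z_j))=\frac1k\varphi\big((F'(\xi_j)+G(z_{j+1};z_j))h\big)\ge\frac{1-w(a_j)}k\|h\|.$$

Summing over $j$ and letting $k\to\infty$ gives

$$\|H(y)-H(x)\|\ge\Big(1-\int_0^1w(a(\theta))\,d\theta\Big)\|y-x\|. \tag{14}$$

In particular, $\Lambda(\|y-x_0\|)\le\eta+\|H(y)\|$ for all $y\in D$.

The usual majorant argument is unavailable, because $\Omega(s,t)$ can blow up as $s\to0$. However, $t\,q(s,t)=\max\{s,t^2/s\}$ and $t=\sqrt{s\cdot t^2/s}$. Hence $\sqrt t\,\Omega(s,t)$ is nondecreasing in the variables $s$ and $t^2/s$:

$$s'\le s,\quad\frac{t'^2}{s'}\le\frac{t^2}{s}\quad\Longrightarrow\quad t'\le t,\quad\sqrt{t'}\,\Omega(s',t')\le\sqrt t\,\Omega(s,t). \tag{15}$$

Write $\sigma_n=\|x_{n+1}-x_n\|$. We show by induction, until a solution is reached, that $x_{n-1},y_n\in D_0$, that $A_n$ is invertible, and that

$$\|x_n-x_0\|\le r_n,\qquad\sigma_{n-1}\le s_{n-1},\qquad\frac{\sigma_n^2}{\sigma_{n-1}}\le\frac{s_n^2}{s_{n-1}}. \tag{16}$$

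This is true for $n=0$. Assume it for $n$, with $H(x_n)\ne0$. By (15), $0<\sigma_n\le s_n$. Thus $\|x_{n+1}-x_0\|\le r_n+s_n$ and $x_{n+1}\in D_0$. By (2),

$$H(x_{n+1})=H(x_{n+1})-H(x_n)-A_n(x_{n+1}-x_n).$$

Estimate the $F$-part by (5) and the mean value inequality. Estimate the $G$-part by (11), with $x=x_n$, $d=x_n-x_{n-1}$ and $h=x_{n+1}-x_n$. Then (15) gives

$$\|H(x_{n+1})\|\le\Omega(\sigma_{n-1},\sigma_n)\sigma_n\le\rho_{n+1}\sqrt{\sigma_n/s_n}\le\rho_{n+1}.$$

Consequently $\Lambda(\|x_{n+1}-x_0\|)\le\eta+\rho_{n+1}$, and so $\|x_{n+1}-x_0\|\le r_{n+1}$. It follows that $\|y_{n+1}-x_0\|\le r_{n+1}+s_n$ and $y_{n+1}\in D_0$.

Conditions (9) and (10) now yield $\mu(I-A_{n+1})\le1-m_{n+1}$. By (8), $A_{n+1}$ is invertible and

$$\sigma_{n+1}\le\frac{\|H(x_{n+1})\|}{m_{n+1}}\le s_{n+1}\sqrt{\sigma_n/s_n}.$$

This completes the induction. If $H(x_n)=0$ for some $n$, then $\Lambda(\|x_n-x_0\|)\le\eta$, so (12) gives $\|x_n-x_0\|\le r_k$ for all $k\ge n$ as well.

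Since $\sigma_n\le s_n$, the iterates form a Cauchy sequence. Its limit $x^*$ lies in $\overline B(x_0,\bar R)$, and (13) holds. As $\rho_n=m_ns_n\le s_n\to0$, we have $H(x^*)=0$.

The sequence $r_n+\sum_{k\ge n}s_k$ is nonincreasing, so $r^*$ exists and $\|x^*-x_0\|\le r^*$. Uniqueness follows from (14) with $x=x^*$. □

The next lemma leads to a criterion that needs no recursion.

**Lemma 1.** *Let $0\le M\le1$, and let positive numbers $t_{-1},\dots,t_k$ satisfy*

$$t_{n+1}\le Mt_n\sqrt{q(t_{n-1},t_n)},\qquad0\le n<k. \tag{17}$$

*Put $V_n=t_nq(t_{n-1},t_n)$. Then $t_n\le M^{\lceil n/2\rceil}V_0$ and $V_n\le M^{\lfloor n/2\rfloor}V_0$ for $0\le n\le k$.*

**Proof.** The case $n=0$ is clear. Inequality (17) says that $t_{n+1}^2\le M^2t_nV_n$. The bounds for $n$ therefore give $t_{n+1}\le M^{1+n/2}V_0$ and

$$V_{n+1}=\max\{t_n,\ t_{n+1}^2/t_n\}\le\max\{t_n,M^2V_n\}\le M^{\lceil n/2\rceil}V_0.$$

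These imply the bounds for $n+1$. □

**Theorem 2.** *Put $S=\max\{\alpha,\eta^2/\alpha\}$, or $S=\max\{\alpha,\eta\}$ if $\omega_3=0$. Let $c=\bar\omega_1(S)+\omega_2(2S,S)+\omega_3(S)$. Suppose that:*

- *(9) and (10) hold on $D$, and (5) and (11) hold on $D_0$;*
- *$M=c/m<1$ for some $m>0$;*
- *$R=2S+\eta/m$ satisfies $w(R)\le1-m$ and $\overline B(x_0,R)\subseteq D_0$.*

*Then the iterates (2) tend to the only solution $x^*$ in $\overline B(x_0,R)$. For $n\ge1$,*

$$\|x_n-x^*\|\le M^{(n+1)/2}S,\qquad\text{and}\qquad\|x_n-x^*\|\le M^n\eta\quad\text{if }\omega_3=0.$$

*If $\omega_1,\omega_2,\omega_3$ tend to zero at the origin, the convergence is R-superlinear, that is, $\|x_n-x^*\|^{1/n}\to0$.*

**Proof.** We show inductively that $r_n\le R-S$, $s_n\le S$ and, for $n\ge1$, that $m_n\ge m$. Assume this up to index $n$. The positive terms among $s_{-1},\dots,s_n$ then satisfy (17), and Lemma 1 gives

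$$s_n\le M^{\lceil n/2\rceil}S,\qquad\rho_{n+1}\le cM^{n/2}S.$$

If $\omega_3=0$, we obtain directly the stronger bounds $s_n\le M^n\eta$ and $\rho_{n+1}\le cM^n\eta$.

We have $r_{n+1}\le R$ and $\Lambda(t)\ge mt$ on $[0,R]$. Hence $mr_{n+1}\le\eta+cS$, so $r_{n+1}\le R-S$. Therefore $m_{n+1}\ge1-w(R)\ge m$ and $s_{n+1}\le S$.

Theorem 1 now applies with $\bar R\le R$. By (14), $\|H(y)-H(x)\|\ge m\|y-x\|$ on $\overline B(x_0,R)$. This gives uniqueness and $\|x_n-x^*\|\le\rho_n/m$, which proves the error bounds.

Under the last assumption, either $s_n$ eventually vanishes, or it satisfies (17) for large $n$ with an arbitrarily small constant. By Lemma 1, $s_n^{1/n}\to0$. □

**Corollary 1.** *Assume (3)–(7), where $\alpha$ in (7) may be any upper bound for $\|x_0-x_{-1}\|$. Then Theorem 1 applies with $\omega_3=0$, $s_n\le M^n\eta$, $r_n<R$ and $\bar R<2R$. In particular, it implies Theorem 1 of [6].*

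**Proof.** Suppose $s_k\le M^k\eta$ for $0\le k\le n$. Then $r_n,r_{n+1}\le s_0+\dots+s_n<R$. So $m_{n+1}$ is at least the denominator in (7), while $\rho_{n+1}$ is at most $s_n$ times the numerator. Thus $s_{n+1}\le Ms_n$. Finally, $\bar R\le R+\eta<2R$, and $w(R)<1$ gives uniqueness. □

We next identify the operators covered by (11). Write $\Delta_h^2g(x)=g(x+h)-2g(x)+g(x-h)$. For an interval $J=[a,b]$, write $g[J]=(g(b)-g(a))/(b-a)$. The following estimates are standard for the Zygmund class [11,13]; we prove them to fix the constants.

**Lemma 2.** *Let $g$ be a continuous map from $J$ to a normed space with $\|\Delta_h^2g(x)\|\le\varepsilon|h|$ whenever $x\pm h\in J$. Then:*

*(a) $\|g[J']-g[J]\|\le\varepsilon/2$ if $J'$ is the left or right half of $J$;*

*(b) $g$ differs from its chord over $J$ by at most $\varepsilon|J|/2$;*

*(c) $\|g[J']-g[J]\|\le\varepsilon\big(1+\frac12\log_2(|J|/|J'|)\big)$ if $J'\subseteq J$ shares an endpoint with $J$.*

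**Proof.** The difference in (a) is $\pm\Delta^2_{|J|/2}g/|J|$, taken at the midpoint. The piecewise linear interpolants on $2^k$ and $2^{k+1}$ equal parts differ by at most $2^{-k-2}\varepsilon|J|$. Summing over $k\ge0$ gives (b).

For (c), halve $J$ towards the common endpoint $\lfloor\log_2(|J|/|J'|)\rfloor$ times, using (a) each time. The resulting interval $J''\supseteq J'$ has $|J''|<2|J'|$, so (b) gives $\|g[J']-g[J'']\|\le\varepsilon$. □

In Euclidean $\mathbb R^N$, choose an orthonormal basis with $u_1=d/s$, where $s=\|d\|$. A divided difference is then defined by

$$G(x+d;x-d)u_i=\frac{G(x+su_i)-G(x-su_i)}{2s},\qquad i=1,\dots,N. \tag{18}$$

**Corollary 2.** *Let $D=X=\mathbb R^N$, and suppose that*

$$\|A_0^{-1}\Delta_h^2G(x)\|\le\zeta(\|h\|)\|h\| \tag{19}$$

*with $\zeta$ nondecreasing. Then (18) satisfies (11) with $\omega_2=0$ and $\omega_3(t)=\frac32N^{3/2}\zeta(\sqrt Nt)$. For $N=1$ it suffices to have $G$ and (19) on the interval $D_0$.*

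*Conversely, in any space and for any divided difference, (11) implies (19) on $D_0$ with $\zeta(t)=2\omega_2(2t,t)+2\omega_3(t)$.*

**Proof.** Put $f(z)=G(x+z)-G(x)-G(x+d;x-d)z$ and $\varepsilon=\zeta(\sqrt N\max\{s,t\})$. Change the signs of the $u_i$ so that $h=\sum c_iu_i$ with $c_i\ge0$. Then $T=\sum c_i\in[t,\sqrt Nt]$. Since $f(su_i)=f(-su_i)$ and $f(0)=0$, Lemma 2(a),(c) give

$$\|f(Tu_i)\|\le\varepsilon T\big(\tfrac32+\tfrac12\log_2q(s,T)\big).$$

The point $h$ is obtained from the points $Tu_i$ by $N-1$ convex combinations of two points at distance at most $2T$. By Lemma 2(b), each combination increases the bound by at most $\varepsilon T$. With $q=q(s,t)$, this yields

$$\|f(h)\|\le\varepsilon\sqrt Nt\big(N+\tfrac12+\tfrac14\log_2N+\log_2\sqrt q\big)\le\tfrac32N^{3/2}\varepsilon t\sqrt q.$$

The last step uses $\log_2u\le\frac32(u-1)$ for $u\ge1$.

For the converse, take $h=d$. The left side of (11) is then $\frac12\|\Delta_d^2G(x)\|$. □

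On the line, condition (10) still makes $G$ differentiable almost everywhere. We now drop the center conditions, at the price of excluding a small set of right-hand sides. The proof uses the dyadic martingale of slopes, a familiar tool for Zygmund functions [13,14]. For related results on level sets, see [15].

**Theorem 3.** *Let $X=Y=\mathbb R$ and $0<\varepsilon\le10^{-4}$. Suppose that:*

- *$U=[x_0-2\alpha,x_0+2\alpha]\subset D$;*
- *$|A_0^{-1}(F'(x)-F'(y))|\le\varepsilon$ for $x,y\in U$;*
- *$|A_0^{-1}\Delta_h^2G(x)|\le\varepsilon|h|$ for $x\pm h\in U$.*

*Then there is a set $E$ of measure at most $200\,\alpha\varepsilon\ln(1/\varepsilon)$ with the following property. For $b\in[-\alpha,\alpha]\setminus E$, the equation $H(x)=H(x_0)+A_0b$ has exactly one solution $x^*$ in $U$. Method (2), applied to this equation, converges to $x^*$ with*

$$|x_{n+1}-x_n|\le10^{-\lceil n/2\rceil}\alpha.$$

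*If $G$ is differentiable only on a null set, $E$ can be chosen so that the convergence is also R-superlinear.*

**Proof.** We may assume $A_0=1$ and $H(x_0)=0$. Put $\lambda=12\varepsilon\ln(1/\varepsilon)$. Then $100\varepsilon\le\lambda\le1/4$ and

$$\varepsilon\big(12+\log_2(8B/\lambda^2)\big)\le B/2\qquad\text{for all }B\ge\lambda/2. \tag{20}$$

Indeed, the right side grows faster than the left, and the case $B=\lambda/2$ follows from $14+\log_2(1/\varepsilon)\le3\ln(1/\varepsilon)$.

*Comparison of slopes.* Lemma 2 applies to $H$ with the constant $2\varepsilon$. Let $J,J'\subseteq U$ be intersecting intervals, and let $W=J\cup J'$. Moving one endpoint at a time and using (c) twice, we get $|H[J]-H[W]|\le\varepsilon(4+\log_2(|W|/|J|))$, and likewise for $J'$. Hence

$$|H[J]-H[J']|\le\varepsilon\big(10+\log_2q(|J|,|J'|)\big). \tag{21}$$

Let $J_n$ be the interval with endpoints $x_{n-1}$ and $y_n$. If $J_n\subseteq U$, then $|A_n-H[J_n]|\le\varepsilon$. Comparison with $J_0$ shows that the slopes of $H$ over $U$ and over its halves lie in $[1/2,2]$. So $H$ takes every value $b\in[-\alpha,\alpha]$ on $U$.

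*The exceptional set.* For a closed dyadic subinterval $Q$ of $U$, let $P(Q)\ge1/2$ be the largest slope $H[Q']$ over dyadic $Q'\supseteq Q$. Call $Q$ *bad* if

$$H[Q]<\lambda\sqrt{P(Q)}.$$

The interval $U$ is not bad. Let $\mathcal B$ be the family of maximal bad intervals, and put $E=\bigcup_{Q\in\mathcal B}H(Q)$.

Intervals that are not bad have slope at least $\lambda/\sqrt2$. By Lemma 2(a), members of $\mathcal B$ have slope at least $\lambda/\sqrt2-\varepsilon>0$. Each slope is the mean of the slopes over the two halves. Thus the dyadic slopes, stopped on $\mathcal B$, form a positive martingale on $U$ with mean at most $2$.

By Doob's maximal inequality, its supremum exceeds $v^2$ on at most the fraction $2/v^2$ of $U$. On $Q\in\mathcal B$ this supremum is $P(Q)$, so

$$\sum_{Q\in\mathcal B}|Q|\sqrt{P(Q)}\le|U|\int_0^\infty\min\{1,2/v^2\}\,dv<3|U|.$$

By Lemma 2(b), $|H(Q)|\le(H[Q]+2\varepsilon)|Q|$ whenever $H[Q]\ge0$. Therefore $|E|\le(3\lambda+2\varepsilon)|U|\le16\lambda\alpha$, which is within the stated bound.

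*Slopes at the root.* Let $b\in[-\alpha,\alpha]\setminus E$, and let $x^*\in U$ satisfy $H(x^*)=b$. Then $x^*$ lies in no bad interval. Fix a nested chain of dyadic intervals containing $x^*$, one from each generation. For $x\in U\setminus\{x^*\}$, let $Q(x)$ be its member with $|x-x^*|\le|Q(x)|<2|x-x^*|$, and put

$$\beta(x)=\frac{H(x)-b}{x-x^*}.$$

By (21), $|\beta(x)-H[Q(x)]|\le11\varepsilon\le H[Q(x)]/4$. Hence $\beta(x)\ge\frac34\lambda\sqrt{P(Q(x))}$. If $|x-x^*|\le|x'-x^*|$, then $P(Q(x))\ge H[Q(x')]\ge\frac45\beta(x')$. Consequently,

$$\beta(x)\ge\frac\lambda2,\qquad\beta(x')\le\frac{4\beta(x)^2}{\lambda^2}\quad\text{if }|x-x^*|\le|x'-x^*|. \tag{22}$$

The first inequality proves uniqueness.

*The iteration.* Put $\beta_n=\beta(x_n)$, $e_n=|x_n-x^*|$ and $\sigma_n=|x_{n+1}-x_n|$. We prove by induction, as long as $x_n\ne x^*$, that

$$J_n\subseteq U,\qquad\lambda/4\le A_n\le8\beta_n^2/\lambda^2. \tag{23}$$

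For $n=0$ this follows from (22). Assume it up to index $n$. For $k<n$, Corollary 2 with $N=1$ gives

$$\sigma_{k+1}=\frac{|H(x_{k+1})-b|}{A_{k+1}}\le\frac{5\varepsilon}{2A_{k+1}}\,\sigma_k\sqrt{q(\sigma_{k-1},\sigma_k)}. \tag{24}$$

The coefficient is at most $1/10$, and $\sigma_0=|b|\le\alpha$. By Lemma 1, $\sigma_k\le10^{-\lceil k/2\rceil}\alpha$ for $k\le n$. Hence $|x_{n+1}-x_0|+\sigma_n\le2\alpha$, that is, $J_{n+1}\subseteq U$.

Put $T=8\beta_n/\lambda^2$. Since $\sigma_n/e_n=\beta_n/A_n$, (23) gives $q(\sigma_n,e_n)\le T$. The interval $J_{n+1}$ has length $2\sigma_n$ and contains $x_n$. By (21) and (20),

$$|A_{n+1}-\beta_n|\le\varepsilon(12+\log_2T)\le\beta_n/2.$$

Thus $A_{n+1}\ge\beta_n/2\ge\lambda/4$. For the upper bound there are two cases.

- If $e_{n+1}\le e_n$, then (22) gives $A_{n+1}\le\frac32\beta_n\le6\beta_{n+1}^2/\lambda^2$.
- If $e_{n+1}>e_n$, then $e_{n+1}/e_n=\beta_n/A_n-1\le T$. By (21) and (20), $\beta_{n+1}\ge\beta_n/2$. So $A_{n+1}\le3\beta_{n+1}\le8\beta_{n+1}^2/\lambda^2$.

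This proves (23) and the step bound. The iterates therefore converge. The residual estimate used in (24) tends to zero by Lemma 1, so the limit is $x^*$.

*Superlinear convergence.* Suppose $G$ is differentiable only on a null set. Let $Z$ be the set of all roots considered above. By the Denjoy–Young–Saks theorem [16], a function is differentiable at almost every point where its lower derivative exceeds $-\infty$. So (22) shows that $Z$ is null.

For an integer $L\ge1$, let $Z_L$ consist of the points of $Z$ that lie in arbitrarily short dyadic intervals with $0<H[Q]\le L$. Given an open set $O\supseteq Z$, cover $Z_L$ by the maximal such intervals contained in $O$. This shows that $H(Z_L)$ has outer measure at most $(L+2\varepsilon)|O|$, so it is null.

Add all the sets $H(Z_L)$ to $E$. For the remaining $b$, we have $\beta(x)\to\infty$ as $x\to x^*$. Unless the method terminates, $A_{n+1}\ge\beta_n/2\to\infty$. Then (24) and Lemma 1 give $\sigma_n^{1/n}\to0$. □

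**Remark 1.** The results improve [5,6] in four ways.

1. The operator $G$ need not be locally Lipschitz.
2. The criterion is weaker under the old conditions too. Taking $\omega_3=0$ and $r_{n+1}=r_n+s_n$ in (12) gives the classical majorizing sequence, of the kind used in [7]. By monotonicity it dominates (12), and by the proof of Corollary 1 it converges under (7). Example 4 shows that the gain over it is unbounded.
3. For fixed $m$ and $S$, the radius and the error constant in Theorem 2 stay bounded as $M\to1$. Those in [6] contain the factor $1/(1-M)$.
4. Superlinear convergence no longer needs differentiability of $G$. If $\omega_2$ in (6) tends to zero at the origin, then $G$ is differentiable. The condition $\zeta(0+)=0$ in (19) does not imply this [11].

We do not know whether the first part of Corollary 2 has a counterpart in infinite dimension, or which systems admit an analogue of Theorem 3.

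## 3. Numerical Results

We apply the criteria to four examples. All values below follow from explicit formulas.

**Example 1 (a function that is Lipschitz on no interval).** On $\mathbb R$, let $F(x)=x-b$. Let $G$ be continuous and nondecreasing, with $|\Delta_h^2G|\le\kappa|h|$. Then $A_0\ge1$, and by Corollary 2 we may take

$$\omega_1^0=\omega_1=\omega_2=0,\qquad\omega_2^0=1-\frac1{A_0},\qquad\omega_3=\frac{3\kappa}{2A_0},\qquad m=\frac1{A_0}.$$

Thus $M=3\kappa/2$. By Theorem 2, if $\kappa<2/3$, the method converges for every $b$ and every pair of distinct starting points.

For instance, let $g(x)=\int_0^x\ln^+(1/|u|)\,du$. For $h>0$ we have $|g'(u)-g'(u-h)|\le\ln(1+h/\min\{|u|,|u-h|\})$. Integration over an interval of length $h$ gives

$$|\Delta_h^2g|\le4\int_0^{h/4}\ln(1+h/v)\,dv=\big(5\ln\tfrac54+\ln4\big)h<3h.$$

Let $a_1,a_2,\dots$ enumerate the rationals, and put $G(x)=\frac16\sum_{j\ge1}2^{-j}g(x-a_j)$. Then $\kappa=1/2$ and $M=3/4$. The divided differences of $G$ are unbounded on every interval, so (4) and (6) fail for all majorants.

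**Example 2 (the Zygmund scale cannot be enlarged).** Let $H$ be odd and piecewise linear, with nodes $H(0)=0$, $H(1)=4$, $H(3)=6$, $H(8)=55$ and slope $1$ beyond $8$. Put $F(x)=x$ and $G=H-F$. Then $G$ is nondecreasing, $|G|\le47$, and its slopes are at most $8.8$.

From $x_{-1}=3$, $x_0=2$ we get $A_0=1$, $x_1=-3$, $A_1=6$ and $x_2=-2$. By oddness, the iterates have period four.

The rescaled function $G_\tau(x)=\tau G(x/\tau)$ also produces a cycle, with $\alpha=\tau$ and $\eta=5\tau$. It satisfies $|\Delta_h^2G_\tau|\le\min\{8.8|h|,94\tau\}$. Let $\psi$ be any positive nondecreasing function with $\psi(h)/h\to\infty$ as $h\downarrow0$. For small $\tau$ we have $|\Delta_h^2G_\tau|\le\psi(|h|)$.

Hence no such bound, in particular no Hölder bound of exponent below one, can replace $\kappa|h|$ in Example 1, however small $\alpha$ and $\eta$ are. The best constant $\kappa$ lies between $2/3$ and $8.8$; we have not determined it.

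**Example 3 (a nowhere differentiable equation).** The Weierstrass function $W(x)=\sum_{k\ge0}2^{-k}\cos(2^kx)$ has a finite derivative at no point [17], and

$$|\Delta_h^2W|\le\sum_{k\ge0}\min\{2^kh^2,\ 4\cdot2^{-k}\}\le6|h|.$$

Take $F(x)=x$, $G=10^{-6}W/6$, any $x_0$, and $x_{-1}=x_0-\pi$. Periodicity gives $A_0=1$, so Theorem 3 applies with $\varepsilon=10^{-6}$. For at least $99.86\%$ of the values $b\in[-\pi,\pi]$, the method solves $H(x)=H(x_0)+b$ at an R-superlinear rate.

**Example 4 (old and new criteria under the old conditions).** Let (3)–(6) hold on $X$ with

$$\omega_1^0(t)=\omega_1(t)=2\ell t,\qquad\omega_2^0=\varepsilon,\qquad\omega_2=2\varepsilon.$$

Assume $\alpha\le\eta$ and $1/4\le\varepsilon<1/3$, and put $\delta=1-3\varepsilon$.

The classical majorizing sequence satisfies $s_{n+1}\ge2\varepsilon s_n/(1-\varepsilon-2\ell r_{n+1})$. If it converges, then $2\ell r^*\le\delta$ and $r^*\ge(1-\varepsilon)\eta/\delta$. So both this criterion and (7) require $\ell\eta\le\frac34\delta^2$.

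Theorem 2 needs only $\ell\eta<\delta/9$. Indeed, take $m=1-\varepsilon-8\ell\eta$. Then $m>c=\ell\eta+2\varepsilon\ge1/2$, so $R\le4\eta$ and $w(R)\le1-m$.

The order $\delta$ is optimal, as the following construction shows. Take $\mathbb R^3$ with the $\ell^1$ norm and unit vectors $e_n$, indexed modulo $3$. Put $x_0=5e_3-4e_1$ and choose $x_{-1}$ with $\alpha=1$. We arrange that $x_n=e_n$ for $n\ge1$.

Let $-G(x)$ be the sum of eight functions $(1-\|x-z\|/a)_+v$, where:

- $a=4$ and $v=e_1$ for $z\in\{x_0,\ 2e_1-x_0\}$;
- $a=1$ and $v=\varepsilon e_{n+1}$ for $z\in\{e_n,\ 2e_{n+1}-e_n\}$, $n=1,2,3$.

The balls $B(z,a)$ are disjoint, so $G$ is $\varepsilon$-Lipschitz. Also $G(y_n)=G(x_{n-1})$ for all $n\ge0$.

Let $\varphi_n$ be the linear functional equal to $1$ at $e_{n+1}$ and to $-1$ at the other two unit vectors. Since $\varphi_n(x_n-x_{n-1})=0$ for $n\ge1$, we may set

$$G(y_0;x_{-1})=0,\qquad G(y_n;x_{n-1})h=-\varepsilon\varphi_n(h)e_{n+1}\quad(n\ge1).$$

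For all other pairs, choose a divided difference of rank at most one and norm at most $\varepsilon$. Then (4) and (6) hold.

Let $\chi(t)=\sin^2(\pi t/2)$ on $[0,2]$ and $\chi=0$ elsewhere. For $x=\sum\xi_ne_n$, put $F(x)=x-\delta\sum_{n=1}^3\chi(\xi_n)e_{n+1}$. Then (3) and (5) hold with $2\ell=5\delta$, and $F'=I$ at integer points. We obtain $A_0=I$, $H(x_0)=x_0-e_1$, $\eta=10$ and

$$A_n(e_{n+1}-e_n)=(1-2\varepsilon)e_{n+1}-e_n=-H(e_n),\qquad n\ge1.$$

So the method cycles with $\ell\eta=25\delta$. The construction also works for $\varepsilon=1/3$ and $\ell=0$, where $m=c=2/3$. Hence the condition $M<1$ in Theorem 2 cannot be relaxed to $M\le1$.

**Table 1.** Values of $\ell\eta$ in Example 4.

| $\delta$ | Old criteria fail above | Theorem 2 applies below | A cycle exists at |
|---|---|---|---|
| $10^{-1}$ | $7.5\times10^{-3}$ | $1.1\times10^{-2}$ | $2.5$ |
| $10^{-2}$ | $7.5\times10^{-5}$ | $1.1\times10^{-3}$ | $2.5\times10^{-1}$ |
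| $10^{-4}$ | $7.5\times10^{-9}$ | $1.1\times10^{-5}$ | $2.5\times10^{-3}$ |
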